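# A Short Proof of Exponential Convergence in Cortical Microcircuit Models with Bounded Rates and Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of spiking neurons can represent a probability distribution by sampling if its activity forgets the state in which it started. Habenschuss, Jonke and Maass showed that this happens exponentially fast in stochastic networks with bounded firing rates and bounded memory, when the external input is constant or is a uniformly ergodic Markov process. We give a short, self-contained proof of their theorem. It rests on one inequality: over each memory window, the distance between two joint distributions of input and network contracts, up to a term given by the distance between their input marginals. No hitting times, small sets, couplings or ergodic theorems are needed. The proof gives explicit constants, and it also covers Markov inputs whose exponential convergence is not uniform in the initial state. For the same networks it yields phase-specific stationary distributions under periodic input of any period.

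## Author Summary

Suppose that a network fires at a bounded rate and remembers its spikes for a bounded time. It then always has some chance of staying silent until its memory is empty, and this chance has a lower bound that holds whatever the external input does. Convergence can therefore be treated in two stages. First the input approaches its stationary distribution, and then the network forgets what happened in the meantime. We turn this observation into two lemmas with proofs of a few lines each.

## Introduction

Whether the activity of a neural circuit settles into a well-defined distribution is a basic question for any theory of computation by sampling. Habenschuss, Jonke and Maass [1] answered it for a broad class of models, which allows nonlinear dendrites, short-term synaptic dynamics and stochastic vesicle release. Their main theorem states that a network with bounded rates and bounded memory converges exponentially fast to a stationary distribution, if its input is constant or comes from an external Markov process that itself converges exponentially fast.

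For constant input the mechanism is well understood: a sufficiently long silence resets the network [2,3]. The difficulty lies in the case of Markov input, because silence does not reset the input. The proof in [1], which assumes a uniformly ergodic input, waits until the input visits a small set at a moment when the network is at rest. Four auxiliary propositions establish an exponential moment for this waiting time, and the ergodic theory of Down, Meyn and Tweedie [4] then gives the conclusion.

We show here that this waiting time need not be studied. If two joint distributions of input and network have the same input marginal, then resetting the network makes them equal. Doeblin's elementary argument [5] therefore applies to them, even when the joint process satisfies no Doeblin condition. If the input marginals differ, their distance enters as an additive error. Galatolo and Lucena [6] used an estimate of the same form for deterministic maps with contracting fibers.

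The theorems are stated in Results. Definitions, complete proofs and a comparison with earlier work are given in Methods.

## Results

### Stationary distributions of network states

The network state $Y_t$ records the spikes (or vesicle releases) in the window $(t-\Theta,t]$. We use the model class of [1], which is specified by assumptions A1–A4 in Methods. Each rate is a fixed function of $Y_t$ and of the current input $X_t$. The sum of all rates, including those of the input neurons, never exceeds $\hat\rho$. The input is *external*, meaning that the network does not act back on it.

The network enters our bounds only through $\Theta$ and the number

$$q=1-e^{-\hat\rho\Theta}\in(0,1).$$

We write $T^t$ for the transition kernels of $X$, and $P^t$ for those of the joint process $Z=(X,Y)$. As in [1], the total variation norm $\|\cdot\|$ is normalized so that two probability distributions are at distance at most 2.

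**Theorem 1 (Exponential convergence under constant or Markov input).** *Let a network satisfying A1–A4 be driven by an external time-homogeneous Markov process $X$ with a stationary distribution $\lambda$. Suppose that there are $\alpha>0$ and finite numbers $M(x)$ such that*

$$\|T^t(x,\cdot)-\lambda\|\le M(x)\,e^{-\alpha t}\qquad\text{for all } x \text{ and all } t\ge0. \tag{1}$$

*Then $Z$ has a unique stationary distribution $\pi$, and for every initial state $z=(x,y)$ and all $t\ge 0$,*

$$\|P^t(z,\cdot)-\pi\|\le M(x)\,e^{-\alpha t/2}+2q^{\lfloor t/(2\Theta)\rfloor}. \tag{2}$$

*For a fixed constant input,*

$$\|P^t(z,\cdot)-\pi\|\le 2q^{\lfloor t/\Theta\rfloor}. \tag{3}$$

*The distributions of the network state, of the state of any subnetwork, and of trajectories beginning at time $t$ converge to their stationary counterparts with the same bounds.*

The network marginal of $\pi$ is the distribution called $p_C(y|x)$ in [1]. Uniformly ergodic input, which is assumed in the precise version of the theorem given there, is the case where $M$ is bounded. The bound (2) is then uniform in the initial state.

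### Phase-specific distributions under periodic input

The second theorem of [1] follows from the same inequality, once the phase of the oscillation is regarded as the input.

**Theorem 2 (Exponential convergence at each phase).** *Let a network satisfying A1–A4 be driven by a deterministic measurable input of period $L>0$. For each phase $l\in[0,L)$ there is a unique distribution $p_l$ of network states that is preserved by running the network for one period from phase $l$. From every initial network state at time $0$,*

$$\|\mathbb P(Y_{nL+l}\in\cdot\,)-p_l\|\le 2q^{\lfloor (nL+l)/\Theta\rfloor},\qquad n=0,1,2,\dots \tag{4}$$

The period may be shorter than the memory window, whereas the proof in [1] assumes $L\ge\Theta$.

## Discussion

### Where the simplification comes from

The hypothesis and the conclusion of Theorem 1 both concern distances between distributions. The proof in [1] translates the hypothesis into a statement about hitting times, transfers that statement to the joint process, and translates it back. Each translation calls on the general theory of Markov processes, and the transfer occupies Propositions 2–5 of that article.

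The proof below works with distances throughout, so all three steps disappear. Irreducibility, aperiodicity and stochastic continuity do not have to be checked, and constant input needs no separate argument. The only analytic tools are the triangle inequality and the completeness of total variation.

### Limits of the result

For a large circuit, $q$ is extremely close to 1. Like the bounds in [1], ours establish exponential convergence but do not explain the short convergence times seen in simulations. Unbounded rates, unbounded memory and feedback from the network to $X$ lie outside the model class.

## Methods

### Network model and input

**Network states.** A network consists of $K<\infty$ stochastic units that emit point events. A unit may be a neuron that emits spikes (noise model I of [1]) or a synaptic site that releases vesicles (noise model II), and both kinds may occur together. Poisson input neurons are counted as units.

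Fix $\Theta>0$. A state $y$ lists, for each unit, the ages in $[0,\Theta)$ of its finitely many recent events. The space $S$ of such states carries its usual Borel $\sigma$-algebra. The *resting state* $\mathbf 0$ is the state with no events. We write $y^{(u)}$ for the result of adding $u$ to all ages in $y$ and deleting the events whose age is then at least $\Theta$. The input takes values in a measurable space $Q$.

**Assumptions on the network.** We make the four assumptions of [1].

- **A1.** Events occur one at a time.
- **A2.** The sum of the rates is at most $\hat\rho\in(0,\infty)$, for every input and every state.
- **A3.** The rates depend only on the current input and the current state.
- **A4.** This dependence does not change with time.

Thus unit $k$ has rate $f_k(x,y)\ge0$, where $f_k$ is measurable and $\sum_k f_k\le\hat\rho$. Rates have their usual meaning. Given an input path $x(\cdot)$ and the state $y$ at time $s$, the probability that no event occurs in $(s,s+t]$ is

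$$\exp\Big(-\int_0^t\sum_{k=1}^K f_k\big(x(s+u),y^{(u)}\big)\,du\Big). \tag{5}$$

When an event occurs, it is assigned to a unit with probability proportional to that unit's current rate. It enters the state with age 0, and the procedure is repeated. By A2, only finitely many events occur in finite time.

**The joint process.** The input $X$ is a time-homogeneous Markov process, assumed jointly measurable in time and outcome so that (5) makes sense. That it is external means that its path is drawn first, from its initial value, and the network is then run along this path.

As in [1], $Z=(X,Y)$ is then a time-homogeneous Markov process. Indeed, the probabilities (5) multiply over adjacent intervals, so the network can be restarted from $Y_s$ at any fixed time $s$. Its history up to $s$ is generated from the input up to $s$, and so gives no further information about later input.

We write $P^t\mu=\int P^t(z,\cdot)\,\mu(dz)$, and likewise for other kernels, so that $P^{s+t}=P^tP^s$. For a finite signed measure $\mu$ on $Q\times S$, let $\bar\mu$ be its marginal on $Q$. Since the input evolves on its own,

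$$\overline{P^t\mu}=T^t\bar\mu. \tag{6}$$

**Two facts about total variation.** If $\mu=\mu^+-\mu^-$ is the Jordan decomposition, then $\|\mu\|$ is the sum of the masses of $\mu^+$ and $\mu^-$.

(a) If $R$ is a non-negative kernel and every $R(z,\cdot)$ has mass $c$, then $\|R\mu\|\le\|R\mu^+\|+\|R\mu^-\|=c\|\mu\|$. In particular, probability kernels and measurable maps do not increase the norm.

(b) The probability distributions on a measurable space form a complete metric space under $\|\cdot\|$. This is the completeness of $L^1$, since any sequence of distributions has densities with respect to a common measure.

### Proof of Theorem 1

**The dynamics contracts up to the input marginal.** The following lemma holds for every external input process as above, whether or not it converges.

**Lemma 1 (Forgetting Lemma).** *For all probability distributions $\phi_1,\phi_2$ on $Q\times S$ and all $t\ge0$,*

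$$\|P^t\phi_1-P^t\phi_2\|\le\|\bar\phi_1-\bar\phi_2\|+2q^{\lfloor t/\Theta\rfloor}. \tag{7}$$

**Proof:** For $z=(x,y)$, let $N(z,\cdot)$ be the distribution of $(X_\Theta,\mathbf 0)$ when $X_0=x$. By (5), whatever the input path, the network is silent on $(0,\Theta]$ with probability at least $e^{-\hat\rho\Theta}=1-q$, and in that case $Y_\Theta=\mathbf 0$. Hence for every measurable set $B$,

$$P^\Theta(z,B)\ \ge\ \mathbb E_z\big[1_B(X_\Theta,\mathbf 0)\,\mathbb P_z(Y_\Theta=\mathbf 0\mid X)\big]\ \ge\ (1-q)\,N(z,B).$$

So $P^\Theta=R+(1-q)N$, where $R$ is a non-negative kernel of mass $q$. Since $N(z,\cdot)$ depends only on $x$, the measure $N\mu$ is the image of $\bar\mu$ under a probability kernel. By (a), every finite signed measure $\mu$ therefore satisfies

$$\|P^\Theta\mu\|\le q\,\|\mu\|+(1-q)\,\|\bar\mu\|. \tag{8}$$

Take $\mu=\phi_1-\phi_2$, so that $\|\mu\|\le2$. By (6) and (a), the input marginal of $P^{n\Theta}\mu$ has norm at most $\|\bar\mu\|$. Induction with (8) gives $\|P^{n\Theta}\mu\|\le\|\bar\mu\|+2q^n$ for all $n\ge0$. Choose $n=\lfloor t/\Theta\rfloor$. By (a), the remaining time $t-n\Theta$ cannot increase the norm. ∎

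**A stationary input gives a stationary joint distribution.** We apply Lemma 1 twice, once to construct the limit and once to bound the distance to it.

**Lemma 2.** *If $\lambda$ is a stationary distribution of $X$, then $Z$ has a stationary distribution $\pi$ such that, for every initial distribution $\phi$ and all $s,t\ge0$,*

$$\|P^{s+t}\phi-\pi\|\le\|T^s\bar\phi-\lambda\|+2q^{\lfloor t/\Theta\rfloor}. \tag{9}$$

**Proof:** Let $\nu$ be the distribution of $(X_0,\mathbf 0)$ with $X_0\sim\lambda$. By (6), every $P^s\nu$ has input marginal $\lambda$. Lemma 1, applied to $P^s\nu$ and $\nu$, gives

$$\|P^{s+t}\nu-P^t\nu\|\le2q^{\lfloor t/\Theta\rfloor}\qquad\text{for all } s,t\ge0.$$

By (b), $P^t\nu$ converges to a probability distribution $\pi$. By (a), $\bar\pi=\lambda$ and $P^s\pi=\lim_{t\to\infty}P^{s+t}\nu=\pi$ for every $s$. Lemma 1, applied to $P^s\phi$ and $\pi$, now gives (9). ∎

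**Conclusion of the proof.** Let $\phi$ be the point mass at $z$. Using (9) with both times equal to $t/2$, and then (1), gives (2). For constant input, take $Q$ to be a single point and use (9) with $s=0$. This gives (3).

If $\pi'$ is any stationary distribution, then (2) and bounded convergence give $\pi'(B)=\int P^t(z,B)\,\pi'(dz)\to\pi(B)$ for every $B$. Hence $\pi'=\pi$.

The network state, the state of a subnetwork, and the binary "simple state" that records which units fired recently are measurable functions of $Z_t$. The distribution of a trajectory beginning at time $t$, of any length, is obtained from that of $Z_t$ by a probability kernel that does not depend on $t$. By (a), all of these inherit the bounds. This proves Theorem 1. ∎

### Proof of Theorem 2

Let $x(\cdot)$ be the periodic input. Take as input process the clock $X_t=(X_0+t)\bmod L$ on $Q=[0,L)$, and give unit $k$ the rate $f_k(x(l),y)$ when the clock shows $l$. Say that a joint distribution *has phase $l$* if its input marginal is the point mass at $l$. We identify it with its network marginal. For two distributions of equal phase, the first term on the right of (7) vanishes.

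Let $\nu$ have phase 0. Then so does every $P^{mL}\nu$, and Lemma 1 gives

$$\|P^{(m+n)L}\nu-P^{nL}\nu\|\le2q^{\lfloor nL/\Theta\rfloor}.$$

By (a) and (b), $P^{nL}\nu$ converges to a distribution $p_0$ of phase 0 with $P^Lp_0=p_0$. The distribution $p_l=P^lp_0$ has phase $l$ and is also fixed by $P^L$. Lemma 1, applied at time $nL+l$ to $p_0$ and the point mass at $(0,y)$, gives (4).

Finally, two distributions of phase $l$ that are fixed by $P^L$ are at distance at most $2q^{\lfloor nL/\Theta\rfloor}$ for every $n$, again by Lemma 1. They are therefore equal. ∎

### Relation to previous theoretical work

**The precise statements of Habenschuss, Jonke and Maass.** Theorem 1 of [1] is made precise in Lemmas 2 and 3 of that article, and Theorem 2 in its Lemma 4. All three are recovered above. The quantity written there as $1-\epsilon^\Theta$ is our $q$.

For constant input, (3) is the bound delivered by equations (22) and (23) of [1]. Equation (20) of [1] prints the exponent as $t-1$. This version follows from (3) whenever $\Theta\le1$, and in particular when time is measured in memory windows. It must be read in this way, since it fails for $\Theta>1$. To see this, start with an event of age 0 and take $1<t<\Theta$. The state at time $t$ then contains an event of age exactly $t$. This has probability zero under $\pi=P^\Theta\pi$, because an event at a prescribed positive time has probability zero. The distance to $\pi$ is thus still 2.

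For uniformly ergodic input, Lemma 3 of [1] asserts a bound $Ar^t$ with unspecified constants $A<\infty$ and $r<1$. By (2) one can take

$$A=\sup_x M(x)+2/q,\qquad r=\max\{e^{-\alpha/2},\,q^{1/(2\Theta)}\}.$$

For periodic input, (4) implies Lemma 4 of [1], because $\lfloor(nL+l)/\Theta\rfloor\ge n\lfloor L/\Theta\rfloor$.

**Origin of the ingredients.** Stability of point processes with bounded rates and bounded memory was proved by Brémaud and Massoulié [2]. Borovkov, Decrouez and Gilson [3] introduced the spike-history states and gave a shorter proof for constant input, through hitting times of the resting state. The lower bound on the probability of silence appears in [3] and, for arbitrary input paths, as Proposition 1 of [1]. Subtracting a minorizing kernel is Doeblin's method [5]. For constant input, our argument reduces to that classical one and (8) reduces to the Contraction Lemma of [1]. We claim no new idea in that case.

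The closest precedent for (8) that we know is due to Galatolo and Lucena [6, Section 5.1]. For deterministic skew products with contracting fibers, they bound a Wasserstein-type norm of a transported measure by a contracted norm plus a multiple of the norm of its base marginal. They then iterate this bound and split the time in half, as we do. Their estimate uses a disintegration of measures along fibers, which the reset to $\mathbf 0$ makes unnecessary here. Lifting an invariant measure through shrinking fibers, the analogue of Lemma 2, is treated by Kloeckner [7]. Bounding the convergence of a Markov chain by that of a simpler process is the theme of the de-initializing processes of Roberts and Rosenthal [8].

**Markov chains in random environments.** A driven network can also be viewed as a Markov chain in a random environment. Under Doeblin-type conditions, Kifer [9] obtains random invariant measures as almost sure limits of backward products of kernels. Truquet [10] uses a coupling to transfer mixing rates from the environment to the joint process, and Hafouta [11] proves exponential bounds with integrable random constants. These works allow the minorization constant to depend on the environment, which we do not. They concern discrete time and a stationary environment with an infinite past. To derive Theorem 1 from them, one would also have to build such an environment from segments of the input path, and then return to continuous time and arbitrary initial inputs. Lemma 1 avoids these steps by averaging over the input at the outset.

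To our knowledge, the proof in [1] is the only earlier proof of its Theorem 1 that includes Markov input. The contribution of the present article is to derive that whole theorem, together with its periodic counterpart, from the single inequality (8).

## References

1. Habenschuss S, Jonke Z, Maass W (2013) Stochastic computations in cortical microcircuit models. PLoS Comput Biol 9(11): e1003311.
2. Brémaud P, Massoulié L (1996) Stability of nonlinear Hawkes processes. Annals of Probability 24: 1563–1588.
3. Borovkov K, Decrouez G, Gilson M (2014) On stationary distributions of stochastic neural networks. Journal of Applied Probability 51: 837–857. arXiv:1206.4489.
4. Down D, Meyn SP, Tweedie RL (1995) Exponential and uniform ergodicity of Markov processes. Annals of Probability 23: 1671–1691.
5. Doeblin W (1937) Sur les propriétés asymptotiques de mouvements régis par certains types de chaînes simples. Bull Math Soc Roumaine Sci 39: (1) 57–115, (2) 3–61.
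6. Galatolo S, Lucena R (2015) Spectral gap and quantitative statistical stability for systems with contracting fibers and Lorenz-like maps. arXiv:1507.08191.
7. Kloeckner B (2018) Extensions with shrinking fibers. arXiv:1812.08437.
8. Roberts GO, Rosenthal JS (2001) Markov chains and de-initializing processes. Scandinavian Journal of Statistics 28: 489–504.
9. Kifer Y (1996) Perron-Frobenius theorem, large deviations, and random perturbations in random environments. Mathematische Zeitschrift 222: 677–698.
10. Truquet L (2021) Strong mixing properties of discrete-valued time series with exogenous covariates. arXiv:2112.03121.
11. Hafouta Y (2026) Effective geometric ergodicity for Markov chains in random environment. arXiv:2601.00467.
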